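\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\journal{}

\begin{document}
\begin{frontmatter}

\title{On the Restricted Isometry Constant of Standard and Gradient-enhanced Hermite Polynomial Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse polynomial chaos expansions are commonly computed by $\ell_1$-minimization from random evaluations of a Quantity of Interest and, when available, of its gradient. For Hermite expansions, Peng, Hampton and Doostan bounded the Restricted Isometry Constant (RIC) of the measurement matrix using a number of samples quadratic in the sparsity $s$. In this work, we determine the size of this constant. For $N$ Gaussian samples and the $P$ polynomials of total order at most $p\ge2$ in $d$ variables, its expectation, with or without gradients, is $\sqrt{sq/N}+sq^p/N$ up to a factor $C^p$, where $q=1+p^{-1}\log(P/s)$ and $C$ is an absolute constant. For fixed $p$ and $s=d^{\sigma+o(1)}$, $0\le\sigma<p$, we also identify the exact leading constant in the number of samples needed to reach a prescribed RIC as $d\to\infty$. Derivative information never increases the RIC, and in this limit it divides the required number of samples by exactly $p+1$.
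\end{abstract}

\begin{keyword}
Polynomial chaos \sep Hermite polynomials \sep Compressive sampling \sep Restricted isometry constant \sep Gradient-enhanced $\ell_1$-minimization
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A recurring task in Uncertainty Quantification is to describe a Quantity of Interest (QoI) $u(\Xi)$, which depends on many random inputs $\Xi=(\Xi_1,\dots,\Xi_d)$, from a small number of simulations. For independent Gaussian inputs, the usual surrogate is a Hermite polynomial chaos expansion (PCE)~\cite{GS}. If only $s$ of its $P$ coefficients are significant, they can be estimated by $\ell_1$-minimization from $N\ll P$ random evaluations~\cite{DO,HD}. An adjoint solver may return all $d$ partial derivatives for about the price of one more simulation, which motivates adding them to the data~\cite{JES,PHD}.

Peng, Hampton and Doostan~\cite{PHD} analyzed both approaches through the Restricted Isometry Constant (RIC). For polynomials of total order at most $p$, their Theorems 3.3 and 3.4 place the RIC below a fixed threshold when $N$ is of order
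\begin{equation}
\label{eq:old}
\mu\,s^2\log(eP/s).
\end{equation}
The coherence $\mu$ bounds the squared basis functions on a set that is likely to contain every sample. For fixed $p$ it is at least of order $\log^pd$, because a typical sample has $p$ coordinates larger than $\sqrt{\log d}$. Their Theorem 3.5 compares the coherences, null-spaces and column inner products of the two measurement matrices, but does not determine how many samples the derivatives save.

Gradient-enhanced recovery was subsequently studied for other bases and sampling measures in~\cite{GNZ,XZ,AS}. In particular, Adcock and Sui~\cite{AS} showed for Jacobi polynomials that gradients give an error bound in a stronger norm under essentially the same sufficient number of samples. On the side of RIC estimates, Brugiapaglia, Dirksen, Jung and Rauhut~\cite[Theorem 1.1]{BDJR} proved a bound for general bounded systems. Applied after truncation, it replaces (\ref{eq:old}) by
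\begin{equation}
\label{eq:bos}
\mu\,s\log(eP)\log^2(\mu s).
\end{equation}
Burstein, Iosevich and Krause~\cite{BIK1} recently improved the estimates for Fourier and Hadamard matrices. However, no theorem covering all bounded systems can avoid a factor $\log s\,\log(P/s)$~\cite{BLLMR}. Polynomial regression with bounded inputs is treated in~\cite{KG}, and rows with Weibull-type tails in~\cite{KC}, where the bounds are superlinear in $s$ for the tails that occur here. Exact asymptotics of the RIC are known, in certain regimes, for matrices with independent entries~\cite{CJL,DJPY}. The entries in a row of a Hermite matrix are unbounded and strongly dependent, and none of these results identifies the order of its RIC.

\subsection{Contribution of this work}

We prove matching upper and lower bounds on the RIC for all $d$, $N$ and $s\ge2$, with constants exponential in $p$ (Theorem~\ref{thm:order}). For fixed $p$, the number of samples that is necessary and sufficient for a small expected RIC is of order
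\[
s\log^p(eP/s).
\]
This removes a factor of at least $s\log(eP/s)$ from (\ref{eq:old}), and a factor of at least $\log(eP)\log^2(\mu s)$ from (\ref{eq:bos}). We then compute the exact leading constant in high dimension (Theorem~\ref{thm:sharp}), and show that derivative information divides it by $p+1$ (Theorem~\ref{thm:grad}).

Several ideas in the proofs come from earlier work. The reduction to norms of submatrices goes back to Bourgain~\cite{Bou} and was developed in~\cite{ALPT,ALLPT}. We bound those norms with a regularized-leader potential from online learning~\cite{SS}. Entropic potentials, combined with a union bound over histories ordered from large scales to small ones, are used for bounded systems in~\cite{BIK1,BIK2}. The additional ingredients here are a rejection rule that takes the place of a uniform bound on the basis, a decomposition of Hermite polynomials under Gaussian shifts, and a constrained potential that is accurate enough to give the leading constant.

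Section~\ref{sec:method} defines the two measurement matrices, and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} evaluates the leading constant in three cases. The proofs are collected in Section~\ref{sec:proofs}.

\section{Method Synopsis}
\label{sec:method}

\subsection{Polynomial chaos expansion (PCE)}

Let $\Xi$ be a standard Gaussian vector in $\R^d$, and let $\psi_n$ be the orthonormal probabilists' Hermite polynomial of degree $n$. In multi-index notation, the basis of total order at most $p$ is
\[
\psi_\alpha(x)=\prod_{j=1}^d\psi_{\alpha_j}(x_j),\qquad \alpha\in\Lambda:=\{\alpha\in\mathbb{N}_0^d:|\alpha|\le p\}.
\]
It has $P=\binom{d+p}{p}$ elements. We write $\psi(x)=(\psi_\alpha(x))_{\alpha\in\Lambda}\in\R^P$.

\subsection{$\ell_1$-minimization with and without gradient information}

Let $\xi^{(1)},\dots,\xi^{(N)}$ be independent copies of $\Xi$. The standard measurement matrix $\Psi\in\R^{N\times P}$ has rows $\psi(\xi^{(i)})^T$. Let $\Psi_\partial$ have the $Nd$ rows $\partial_j\psi(\xi^{(i)})^T$. With the normalization of~\cite{PHD}, the gradient-enhanced measurement matrix is
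\[
\tilde\Psi:=\begin{pmatrix}\Psi\\ \Psi_\partial\end{pmatrix}W,\qquad W:=\mathrm{diag}\big((1+|\alpha|)^{-1/2}\big)_{\alpha\in\Lambda}.
\]
Both Gramians, $M:=N^{-1}\Psi^T\Psi$ and $\tilde M:=N^{-1}\tilde\Psi^T\tilde\Psi$, have expectation $I$. Given the vector $y$ of QoI values and a tolerance $\tau$, the standard approach solves
\begin{equation}
\label{eq:l1}
\min_c\|c\|_1\quad\text{subject to}\quad N^{-1/2}\|y-\Psi c\|_2\le\tau .
\end{equation}
The gradient-enhanced approach appends the derivatives to $y$, replaces $\Psi$ by $\tilde\Psi$, and returns $Wc$ as the PCE coefficients.

\section{Theoretical Discussion}
\label{sec:theory}

Let $\Sigma_s$ denote the set of unit vectors with at most $s$ non-zero entries, in the dimension given by the context. The two RICs are
\[
\delta_s:=\sup_{c\in\Sigma_s}|c^T(M-I)c|,\qquad \tilde\delta_s:=\sup_{c\in\Sigma_s}|c^T(\tilde M-I)c| .
\]
They control recovery as follows~\cite[Theorem 6.12]{FR}. If $\delta_{2s}<4/\sqrt{41}$, then every feasible $c$ and every minimizer $\hat c$ of (\ref{eq:l1}) satisfy
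\[
\|c-\hat c\|_2\le C_1s^{-1/2}\min_{\|v\|_0\le s}\|c-v\|_1+C_2\tau,
\]
where $C_1$ and $C_2$ depend only on $\delta_{2s}$. The same holds for the gradient-enhanced problem with $\tilde\delta_{2s}$. We take $p\ge2$, since $p=1$ is the classical case of sub-Gaussian rows. Throughout, $C$ is an absolute constant whose value may change between occurrences.

\subsection{Standard $\ell_1$-minimization analysis}

For $0<\eps<1$, define
\[
q:=1+\frac1p\log\frac Ps,\qquad q_\eps:=1+\frac1p\log\frac P{s\eps}.
\]
The first result gives the order of the RIC. It requires no truncation of the sample space and no relation among $d$, $p$ and $N$.

\begin{thm}
\label{thm:order}
Let $p\ge2$, $d\ge1$, $N\ge1$ and $1\le s\le P$. With probability at least $1-\eps$,
\begin{equation}
\label{eq:tail}
\delta_s\le C^p\Big(\sqrt{\frac{sq_\eps}N}+\frac{sq_\eps^p}N\Big).
\end{equation}
If $s\ge2$, then also
\begin{equation}
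\label{eq:mean}
C^{-p}\Big(\sqrt{\frac{sq}N}+\frac{sq^p}N\Big)\le\E\,\delta_s\le C^p\Big(\sqrt{\frac{sq}N}+\frac{sq^p}N\Big).
\end{equation}
\end{thm}

Solving for $N$ gives the corresponding sample sizes.

\begin{cor}
We have $\delta_s\le\delta_\star$ with probability at least $1-\eps$ whenever $N\ge C^ps(q_\eps\delta_\star^{-2}+q_\eps^p\delta_\star^{-1})$. Conversely, if $s\ge2$ and $\E\,\delta_s\le\delta_\star$, then $N\ge C^{-p}s(q\delta_\star^{-2}+q^p\delta_\star^{-1})$.
\end{cor}

To state the leading constant, let $H_0(\sigma):=1$ and, for $r\ge1$,
\begin{equation}
\label{eq:H}
H_r(\sigma):=\max\prod_{j=1}^m\frac{(1+t_j)^{n_j}}{n_j!}.
\end{equation}
The maximum is over $m\ge1$, positive integers with $n_1+\dots+n_m=r$, and non-negative reals with $t_1+\dots+t_m\le\sigma$. Put
\begin{equation}
\label{eq:K}
K_p(\sigma):=\max_{0\le r\le p-1}H_r(\sigma)\Big(1-\frac\sigma{p-r}\Big)_+^{p-r}.
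\end{equation}
This number is positive for $0\le\sigma<p$.

\begin{thm}
\label{thm:sharp}
Fix $p\ge2$ and $0\le\sigma<p$. Let $d\to\infty$, with
\begin{equation}
\label{eq:regime}
\frac{\log s}{\log d}\to\sigma,\qquad s\le N=o\big(s\log^{2p-1}d\big).
\end{equation}
Then, in probability,
\[
\frac{N\,\delta_s}{s(2\log d)^p}\longrightarrow K_p(\sigma).
\]
\end{thm}

Hence the RIC crosses a fixed level $\delta_\star>0$ at
\begin{equation}
\label{eq:Nstar}
N_\star:=K_p(\sigma)\,s(2\log d)^p/\delta_\star,
\end{equation}
in the sense that $N/N_\star\to\lambda\in(0,\infty)$ implies $\delta_s\to\delta_\star/\lambda$ in probability.

\begin{remark}
The proof shows that a single sample accounts for the RIC to first order. In (\ref{eq:K}), the factor $H_r$ comes from a few exceptionally large coordinates of that sample, which are shared by $s$ basis functions. The second factor comes from the remaining $p-r$ coordinates of those functions.
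\end{remark}

\subsection{Gradient-enhanced $\ell_1$-minimization analysis}

The next theorem measures the effect of derivative information on the RIC itself.

\begin{thm}
\label{thm:grad}
Let $\Psi$ and $\tilde\Psi$ be formed from the same samples.

{\bf R1.} For every realization and every $s$, $\tilde\delta_s\le\delta_s$.

{\bf R2.} Theorem~\ref{thm:order}, including the lower bound, holds with $\tilde\delta_s$ in place of $\delta_s$.

{\bf R3.} Under the assumptions of Theorem~\ref{thm:sharp}, in probability,
\[
\frac{N\,\tilde\delta_s}{s(2\log d)^p}\longrightarrow\frac{K_p(\sigma)}{p+1}.
\]
In particular, $\tilde\delta_s/\delta_s\to1/(p+1)$, and the threshold (\ref{eq:Nstar}) becomes $N_\star/(p+1)$.
\end{thm}

In the cost model of~\cite{PHD}, a sample with its gradient costs $\nu$ times as much as a sample without it. By {\bf R3}, gradient enhancement asymptotically multiplies the cost of reaching a given RIC by $\nu/(p+1)$.

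\subsection{A note on the scope of the results}

A small RIC is sufficient for recovery, but it is not necessary. For heavy-tailed matrices, small-ball arguments can certify recovery from fewer samples~\cite{LM}. Our lower bounds and the factor $p+1$ concern the RIC of the matrices in Section~\ref{sec:method}, and do not limit the benefit that derivatives may have for recovery by other mechanisms. We also do not determine the best base $C$ in Theorem~\ref{thm:order}, so coherence bounds may be numerically smaller when $p$ is large and $d$ is small.

\section{Examples}
\label{sec:examples}

The following values are computed from (\ref{eq:H}) and (\ref{eq:K}). They describe the limit $d\to\infty$, and no simulations are reported.

\subsection{Case I: Slowly growing sparsity}
If $s=d^{o(1)}$, then $K_p(0)=1$ for every $p$. The threshold is $s(2\log d)^p/\delta_\star$ without gradients and $s(2\log d)^p/((p+1)\delta_\star)$ with them.

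\subsection{Case II: Quadratic expansions}
Since $H_1(\sigma)=1+\sigma$,
\[
K_2(\sigma)=\begin{cases}1-\sigma^2,&0\le\sigma\le4/5,\\ (1-\sigma/2)^2,&4/5\le\sigma<2.\end{cases}
\]
In the first range, the constant is attained by products $\Xi_j\Xi_k$ that all share one variable. In the second, it is attained by products of pairs drawn from a set of order $\sqrt s$ variables.

\subsection{Case III: Cubic expansions}
For $p=3$, the term $r=2$ in (\ref{eq:K}) is dominated by the term $r=1$, so
\[
K_3(\sigma)=\max\big\{(1-\sigma/3)^3,\ (1+\sigma)(1-\sigma/2)_+^2\big\}.
\]
The experiments of~\cite{PHD} use this order, with $\nu=2$ or $\nu=4/3$. The corresponding limiting cost ratios are $1/2$ and $1/3$.

\section{Proofs}
\label{sec:proofs}

For a vector $y$, let $y_j^*$ be its $j$th largest absolute entry, and let $\|y\|_{(k)}^2:=\sum_{j\le k}(y_j^*)^2$. The largest norm of a $k\times s$ submatrix of $\Psi$ is
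\[
A_{k,s}:=\sup_{c\in\Sigma_s}\|\Psi c\|_{(k)}=\sup_{a\in\Sigma_k}\|\Psi^Ta\|_{(s)}.
\]
We write $A^{(p-1)}_{k,s}$ and $\delta_s^{(p-1)}$ for the quantities belonging to the basis of order $p-1$, with $s$ reduced to the size of that basis if necessary. We use four standard facts.

\medskip\noindent
(F1) A polynomial $u(\Xi)$ of degree at most $p$ with $\E u^2=1$ satisfies $\|u\|_{L_r}\le(r-1)^{p/2}$ for $r\ge2$~\cite[Chapter 5]{Jan}. Taking $r=4$ with H\"older's inequality, and $r=2+t/p$ with Markov's inequality, gives
\[
\E u^4\le9^p,\qquad\E|u|\ge3^{-p},\qquad\Prob\big(|u|>e^p(1+t/p)^{p/2}\big)\le e^{-t}\quad(t\ge0).
\]

\noindent
(F2) The distance from $\Xi$ to a closed set of probability at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$. A $1$-Lipschitz function of $\Xi$ exceeds its mean by $t$ with at most the same probability~\cite{LT}.

\medskip\noindent
(F3) For probability vectors $\pi,\pi'$ with relative entropy $L=\KL(\pi'\|\pi)$, we have $\sum(\sqrt{\pi'}-\sqrt\pi)^2\le L$, and $\E_{\pi'}f\le L+\log\E_\pi e^f$ for every $f$.

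\medskip\noindent
(F4) If $Z$ is a standard Gaussian vector, then $\psi_\alpha(x)=\E(x+\mathrm{i}Z)^\alpha/\sqrt{\alpha!}$.

\medskip\noindent
We also use the elementary inequality
\begin{equation}
\label{eq:log}
(p^{-1}\log x)^p\le2^p\sqrt x,\qquad x\ge1.
\end{equation}

\subsection{Theorem~\ref{thm:grad}, {\bf R1}}

Let $c\in\Sigma_s$ and $v=Wc$, and let $v_j$ be the coefficient vector of $\partial_j\langle v,\psi\rangle$. Since $\partial_j\psi_\alpha=\sqrt{\alpha_j}\,\psi_{\alpha-e_j}$, each $v_j$ is $s$-sparse and supported on orders at most $p-1$. Moreover, $\|v\|_2^2+\sum_j\|v_j\|_2^2=1$. Therefore
\[
c^T(\tilde M-I)c=v^T(M-I)v+\sum_{j=1}^dv_j^T(M-I)v_j,
\]
and the right side is at most $\delta_s$ in absolute value. This proves {\bf R1}. The same identity gives
\begin{equation}
\label{eq:split}
\tilde\delta_s\le\sup_{c\in\Sigma_s}|c^TW(M-I)Wc|+\delta_s^{(p-1)}.\qquad\blacksquare
\end{equation}

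\subsection{Reduction to submatrices}

\begin{lem}
\label{lem:bulk}
Let $p\ge1$, $0<\theta\le1/4$ and $V\in\{I,W\}$. Put
\[
D:=s\log\frac{3eP}{\theta s}+\log\frac3\eps,\qquad k:=\min\{N,\lceil3D\rceil\}.
\]
With probability at least $1-\eps$,
\[
(1-2\theta)\sup_{c\in\Sigma_s}|c^TV(M-I)Vc|\le4\cdot3^p\sqrt{\frac DN}+\frac1N\sup_{c\in\Sigma_s}\|\Psi Vc\|_{(k)}^2.
\]
\end{lem}

\begin{proof}
Take a $\theta$-net of the unit sphere on each support of size $s$. The union of these nets has at most $\binom Ps(3/\theta)^s\le\eps e^D/3$ points, and the left side is at most the maximum of $|c^TV(M-I)Vc|$ over these points.

Fix one such $c$. Let $u=\langle Vc,\psi\rangle$, $\lambda=3^p\sqrt{N/D}$ and $f=\min\{u^2,\lambda\}$. By (F1), $0\le\E u^2-\E f\le9^p/\lambda=3^p\sqrt{D/N}$. By Bernstein's inequality, with probability at least $1-2e^{-D}$, the sample mean of $f$ differs from $\E f$ by at most
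\[
\sqrt{2\cdot9^pD/N}+\lambda D/N\le3\cdot3^p\sqrt{D/N}.
\]
The number of samples with $u^2>\lambda$ is binomial with mean at most $9^pN/\lambda^2=D$, so it exceeds $3D$ with probability at most $e^{-D}$. When it does not, the sample means of $u^2$ and $f$ differ by at most $N^{-1}\|\Psi Vc\|_{(k)}^2$. A union bound completes the proof.
\end{proof}

\subsection{Norms of submatrices}

Fix $1\le s\le P$ and $0<\eps<1$, and set
\[
Q:=1+\frac1p\log\frac{P\max\{N,s\}}{s^2\eps},\qquad z:=\frac{\log s}p,\qquad T:=32p(Q+z).
\]
For $|\beta|=p-1$, we call $\{\alpha\in\Lambda:\alpha\ge\beta\}$ the \emph{star} of $\beta$. Functions and subsets of $\Lambda$ are extended to $\Lambda\times\{+,-\}$ by ignoring the sign. For $0<\eta\le1$, let $\cK_\eta$ be the compact convex set of probability vectors $\pi$ on $\Lambda\times\{+,-\}$ that satisfy $\|\pi\|_2\le2/\sqrt s$ and give mass at most $\eta^4$ to every star. Define
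\[
c(\pi)_\alpha:=\sqrt s\,(\pi_{\alpha,+}-\pi_{\alpha,-}),\qquad\text{so that }\|c(\pi)\|_2\le2.
\]
The following estimate is the core of the paper. Theorem~\ref{thm:order} uses it with $\eta=1$, and Theorem~\ref{thm:sharp} uses it with small $\eta$.

\begin{prop}
\label{prop:main}
Let $p\ge2$ and $1\le\eta^{-4}\le\min\{s,Q\}$. With probability at least $1-\eps$,
\[
\langle a,\Psi c(\pi)\rangle\le C^p\big(\eta\sqrt{sQ^p}+(kN)^{1/4}\big)
\]
for all $\pi\in\cK_\eta$, all $1\le k\le N$, and all $k$-sparse $a\in\R^N$ with $\|a\|_2\le1$ and $\|a\|_\infty\le\eta^3$.
\end{prop}

\begin{cor}
\label{cor:A}
Let $p\ge1$ and $1\le k\le N$. With probability at least $1-\eps$, we have $A_{k,s}^2\le C^p(sQ^p+\sqrt{kN})$.
\end{cor}

\begin{proof}
Every $c\in\Sigma_s$ equals $c(\pi)$ for the element of $\cK_1$ given by
\[
\pi_{\alpha,\pm}=\frac{(\pm c_\alpha)_+}{\sqrt s}+\frac{1-\|c\|_1/\sqrt s}{2P}.
\]
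This settles $p\ge2$. If $p=1$, $a\in\Sigma_k$ and $c\in\Sigma_s$, then $\langle a,\Psi c\rangle$ is Gaussian with mean at most $\sqrt k$ and variance at most $1$. A union bound over $1/4$-nets on all pairs of supports gives
\[
A_{k,s}^2\le C\big(k\log(9eN/k)+s\log(9eP/s)+\log(1/\eps)\big)\le C(\sqrt{kN}+sQ).\qedhere
\]
\end{proof}

We prepare the proof of Proposition~\ref{prop:main} with three lemmas, keeping its assumptions. Define $G_\alpha(x)>0$ by
\[
G_\alpha(x)^2:=3+\frac1p\sum_{j:\,\alpha_j>0}x_j^2.
\]
A direct computation and Jensen's inequality give
\begin{equation}
\label{eq:Gmom}
\E e^{pG_\alpha(\Xi)^2/4}\le(\sqrt2\,e^{3/4})^p\le3^p,\qquad\E e^{G_\alpha(\Xi)^2/4}\le3.
\end{equation}
Let $\gamma\le\alpha$ and $n=|\gamma|$. A chi-square variable with at most $n$ degrees of freedom has $L_n$ norm at most $3n$. Thus (F4) and the multinomial theorem give
\begin{equation}
\label{eq:env}
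\psi_\gamma(x)^2\le\frac1{n!}\,\E\Big(\sum_{j:\,\gamma_j>0}(x_j^2+Z_j^2)\Big)^n\le\frac{(pG_\alpha(x)^2)^n}{n!}\le e^pG_\alpha(x)^{2n}.
\end{equation}

The first lemma controls the whole basis near a typical point.

\begin{lem}
\label{lem:shift}
There is a closed set $\cG\subset\R^d$ of probability at least $3/4$ with the following property. For $x\in\cG$ and $\|h\|_2^2\le T$, there are $f_\alpha\ge0$ such that
\[
\psi_\alpha(x+h)^2\le C^pQ^{p-1}\omega_\alpha G_\alpha(x)^2+f_\alpha,\qquad\sum_{\alpha\in\Lambda}f_\alpha\le C^p(s+Q^p).
\]
Here
\[
\omega_\alpha:=\max\Big\{\min\{1,G_\alpha(x)^2/Q\},\sum_{\beta\le\alpha,\ |\beta|=p-1}\lambda_\beta\Big\},\qquad\lambda_\beta:=\frac{(p-1)!\,h^{2\beta}}{\beta!\,T^{p-1}}.
\]
Moreover, $\sum_{|\beta|=p-1}\lambda_\beta\le1$, so that $0\le\omega_\alpha\le1$.
\end{lem}

\begin{proof}
The last assertion follows from the multinomial theorem. By (F4),
\[
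\psi_\alpha(x+h)=\sum_{\beta\le\alpha}\binom\alpha\beta^{1/2}\frac{h^\beta}{\sqrt{\beta!}}\,\psi_{\alpha-\beta}(x).
\]
Since $\sum_{\beta\le\alpha}\binom\alpha\beta\le2^p$, the Cauchy--Schwarz inequality gives
\[
\psi_\alpha(x+h)^2\le2^p\sum_{r=0}^pE_{\alpha,r},\qquad E_{\alpha,r}:=\sum_{\beta\le\alpha,\ |\beta|=r}\frac{h^{2\beta}}{\beta!}\psi_{\alpha-\beta}(x)^2.
\]
We have $\sum_{|\beta|=r}h^{2\beta}/\beta!\le T^r/r!\le C^p(Q+z)^r$. Writing $G_\alpha=G_\alpha(x)$ and using (\ref{eq:env}), we obtain two estimates:
\begin{align}
E_{\alpha,r}&\le C^p(Q+z)^rG_\alpha^{2(p-r)},\label{eq:E1}\\
\sum_\alpha E_{\alpha,r}&\le C^p(Q+z)^r\sum_{|\gamma|\le p-r}\psi_\gamma(x)^2.\label{eq:E2}
\end{align}
The terms of the following three kinds, multiplied by $2^p$, make up $f_\alpha$.

(i) Terms with $r=p$. By (\ref{eq:E2}) and $z^p\le e^{pz}=s$, their sum is at most $C^p(Q^p+s)$.

(ii) Terms with $r<p$ and $rz\ge2pQ$. Since $P\le(e(d+p)/p)^p$ and $s\le P\le se^{pQ}$,
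\[
\binom{d+p-r}{p-r}\le P\Big(\frac p{d+p}\Big)^r\le e^pP^{1-r/p}\le e^ps\,e^{pQ-rz}\le e^ps\,e^{-rz/2}.
\]
Also $z\ge2Q$. For Gaussian $x$, the right side of (\ref{eq:E2}) therefore has expectation at most $C^ps(\frac32ze^{-z/2})^r\le C^ps$.

(iii) Terms with $r<p$, $rz<2pQ$ and $G_\alpha^2>8Q$. Whenever $rz<2pQ$,
\begin{equation}
\label{eq:Qz}
(Q+z)^r\le Q^re^{rz/Q}\le e^{2p}Q^r.
\end{equation}
By (\ref{eq:E1}), each of these terms is at most $C^pG_\alpha^{2p}\le C^pe^{pG_\alpha^2/8}\le C^pe^{-pQ}e^{pG_\alpha^2/4}$. By (\ref{eq:Gmom}), the sum of the last expression over all $\alpha$ has expectation at most $C^pPe^{-pQ}\le C^ps$.

Thus $\sum_\alpha f_\alpha$ is bounded by a continuous function of $x$, independent of $h$, whose expectation is at most $C^p(s+Q^p)$. Let $\cG$ be the set where this function is at most four times its expectation.

The remaining terms have $r<p$, $rz<2pQ$ and $G_\alpha^2\le8Q$. If $r\le p-2$, then (\ref{eq:E1}) and (\ref{eq:Qz}) give
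\[
E_{\alpha,r}\le C^pQ^{p-2}G_\alpha^4\le C^pQ^{p-1}\min\{1,G_\alpha^2/Q\}\,G_\alpha^2.
\]
If $r=p-1$, then the definition of $E_{\alpha,r}$, together with (\ref{eq:env}) and (\ref{eq:Qz}), gives $E_{\alpha,r}\le C^pQ^{p-1}G_\alpha^2\sum_{\beta\le\alpha,\,|\beta|=p-1}\lambda_\beta$.
\end{proof}

The second lemma is a localized form of the weighted Pinsker inequality of Bolley and Villani~\cite{BV}, which is the case $\omega\equiv1$.

\begin{lem}
\label{lem:pinsker}
Let $\pi,\pi'$ be probability vectors with $L=\KL(\pi'\|\pi)<\infty$. Let $G\ge0$ satisfy $\E_\pi e^{G^2/4}\le12$. Let $0\le\omega\le1$ satisfy $\E_\pi\omega\le\rho$ and $\E_{\pi'}\omega\le\rho$, where $\rho\le1$. Then
\[
\sum|\pi'-\pi|\sqrt\omega\,G\le C\rho^{1/4}\sqrt L.
\]
\end{lem}

\begin{proof}
By convexity and the Cauchy--Schwarz inequality,
\[
\log\E_\pi e^{\omega G^2/8}\le\E_\pi\big(e^{\omega G^2/8}-1\big)\le\E_\pi\big(\omega e^{G^2/8}\big)\le\sqrt{12\rho}.
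\]
By (F3), under either measure the mean of $\omega G^2$ is at most $8(L+\sqrt{12\rho})$, and the mean of $G^2$ is at most $4(L+\log12)$. If $L\le\sqrt\rho$, the sum in the statement is at most
\[
\Big(\sum(\sqrt{\pi'}-\sqrt\pi)^2\Big)^{1/2}\Big(2\sum(\pi+\pi')\omega G^2\Big)^{1/2}\le C\rho^{1/4}\sqrt L.
\]
If $L>\sqrt\rho$, it is at most $\sum(\pi+\pi')\sqrt\omega\,G\le4\sqrt{\rho(L+\log12)}\le C\rho^{1/4}\sqrt L$.
\end{proof}

For $\pi\in\cK_\eta$, call a point \emph{$\pi$-regular} if it lies within distance $\sqrt T$ of the set
\[
\cG_\pi:=\big\{x\in\cG:\E_\pi e^{G_\alpha(x)^2/4}\le12\big\},
\]
where $\E_\pi$ averages over $\alpha$. By (\ref{eq:Gmom}) and Markov's inequality, this closed set has probability at least $1/2$. Since $p(Q+z)\ge1+\log(N/\eps)$, (F2) gives
\begin{equation}
\label{eq:irregular}
\Prob(\Xi\text{ is not $\pi$-regular})\le e^{-T/2}\le e^{-16}(\eps/N)^{16}.
\end{equation}
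Define
\[
\cD(\pi',\pi):=s\|\pi'-\pi\|_2^2+Q^{-1}\KL(\pi'\|\pi).
\]

\begin{lem}
\label{lem:regular}
There is an absolute constant $C_0$ such that the following holds with $B:=C_0^p\sqrt{sQ^p}$. If $\pi,\pi'\in\cK_\eta$, $\cD=\cD(\pi',\pi)<\infty$, and $\xi$ is $\pi$-regular, then
\[
|\langle c(\pi')-c(\pi),\psi(\xi)\rangle|\le B\sqrt{\cD}\,\min\{1,\eta^4+\cD\}^{1/4}.
\]
\end{lem}

\begin{proof}
Write $\xi=x+h$ with $x\in\cG_\pi$ and $\|h\|_2^2\le T$. By Lemma~\ref{lem:shift}, the left side is at most
\[
\sqrt s\sum|\pi'-\pi|\sqrt{f_\alpha}+C^p\sqrt{sQ^{p-1}}\sum|\pi'-\pi|\sqrt{\omega_\alpha}\,G_\alpha(x).
\]
The first term is at most $C^p\sqrt{\cD(s+Q^p)}$. This has the required form, because $s+Q^p\le2\eta^4sQ^p$ and $\eta^2\le\min\{1,\eta^4+\cD\}^{1/4}$.

For the second term, let $L=\KL(\pi'\|\pi)\le Q\cD$. The constraint on stars and (F3) show that, under either measure, the mean of $\omega$ is at most
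\[
\eta^4\sum_\beta\lambda_\beta+\frac{4(L+\log12)}Q\le11(\eta^4+\cD).
\]
Now apply Lemma~\ref{lem:pinsker} with $\rho=\min\{1,11(\eta^4+\cD)\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We may assume that $\cK_\eta$ is not empty.

\emph{Step 1: A potential.} Let $\pi_0$ be the uniform distribution on $\Lambda\times\{+,-\}$. For $y\in\R^P$, put
\[
\Phi(y):=\max_{\pi\in\cK_\eta}\big\{\langle c(\pi),y\rangle-\eta B\,\mathcal{R}(\pi)\big\},\qquad\mathcal{R}(\pi):=s\|\pi\|_2^2+\frac{\KL(\pi\|\pi_0)}Q.
\]
By Jensen's inequality, $\KL(\pi\|\pi_0)\le\log(2P\|\pi\|_2^2)\le\log(8P/s)\le3pQ$. Hence $0\le\mathcal{R}\le7p$ on $\cK_\eta$, and
\begin{equation}
\label{eq:dominate}
\Phi(0)\le0,\qquad\langle c(\pi),y\rangle\le\Phi(y)+7p\eta B\quad(\pi\in\cK_\eta).
\end{equation}
Let $\pi_y$ be the unique maximizer. Since $t\log t$ has slope $-\infty$ at $0$, the support of $\pi_y$ contains the support of every element of $\cK_\eta$. The Bregman divergence of $\mathcal{R}$ is $\cD$, so first-order optimality gives
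\[
\langle c(\pi'),y\rangle-\eta B\,\mathcal{R}(\pi')\le\Phi(y)-\eta B\,\cD(\pi',\pi_y)\qquad(\pi'\in\cK_\eta).
\]
Let $\xi$ be $\pi_y$-regular and $|t|\le\eta^3$. By Lemma~\ref{lem:regular},
\begin{align*}
\Phi(y+t\psi(\xi))\le{}&\Phi(y)+t\langle c(\pi_y),\psi(\xi)\rangle\\
&+B\sup_{v\ge0}\big\{|t|\sqrt v\min\{1,\eta^4+v\}^{1/4}-\eta v\big\}.
\end{align*}
The expression in braces is positive only if $v<t^2/\eta^2\le\eta^4$. In that range it is at most $\eta(2^{1/4}|t|\sqrt v-v)\le\eta t^2$. Therefore
\begin{equation}
\label{eq:step}
\Phi(y+t\psi(\xi))\le\Phi(y)+|t|\,|\langle c(\pi_y),\psi(\xi)\rangle|+\eta Bt^2.
\end{equation}

\emph{Step 2: A rejection rule.} Below, $n$ ranges over the powers of two that do not exceed $N$. Set
\[
\zeta_n:=\frac{\eps^{2/n}(n/N)^4}{2000^2},\qquad U_n:=2e^p\Big(1+\frac1p\log\frac2{\zeta_n}\Big)^{p/2}.
\]
A \emph{schedule} consists of disjoint blocks $I_1,I_2,I_4,\dots,I_{\bar n}\subset\{1,\dots,N\}$ with $|I_n|=n$, a sign $\chi_i$ for each index in these blocks, and a weight $t_n\in\{\eta^3j/n:1\le j\le n\}$ for each block.

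To run a schedule, start from $y=0$, visit the blocks in the order listed, and visit the indices of each block in increasing order. Accept $i\in I_n$ if, for the current $y$, the sample $\xi^{(i)}$ is $\pi_y$-regular and $|\langle c(\pi_y),\psi(\xi^{(i)})\rangle|\le U_n$. In that case replace $y$ by $y+\chi_it_n\psi(\xi^{(i)})$. Otherwise reject $i$ and leave $y$ unchanged. By (\ref{eq:step}), the final vector always satisfies
\begin{equation}
\label{eq:final}
\Phi(y)\le\sum_{n\le\bar n}n\,(t_nU_n+\eta Bt_n^2).
\end{equation}

For a fixed schedule, $\xi^{(i)}$ is independent of the samples visited before it. By (\ref{eq:irregular}) and (F1), each of the two tests fails with conditional probability at most $\zeta_n/2$. Hence at least half of the last block, of size $n$, is rejected with probability at most $2^n\zeta_n^{n/2}$. The number of schedules whose last block has size $n$ is at most
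\[
\prod_{m=1,2,4,\dots,n}\binom Nm2^mm\le\prod_{m=1,2,4,\dots,n}\Big(\frac{4eN}m\Big)^m\le\Big(\frac{8eN}n\Big)^{2n}.
\]
The product of these two bounds is at most $\eps2^{-n}$, and the sum over $n$ is at most $\eps$. The initial blocks of a schedule again form a schedule. So, with probability at least $1-\eps$, at least half of every block of every schedule is accepted. We work on this event, on which the schedule may be chosen after seeing the samples.

\emph{Step 3: Choice of the schedule.} Let $\pi$, $k$ and $a$ be as in the statement, and put $u=\Psi c(\pi)$. Rank the indices by decreasing $|u_i|$. For each $n$ with $2n-1\le k$, let $I_n$ consist of the indices of ranks $n,\dots,2n-1$. Choose the signs so that $\chi_iu_i=|u_i|$, and let $t_n$ be the smallest admissible weight with $t_n\ge a^*_{2n-1}$. Then
\[
\sum_nnt_n^2\le2\sum_nn(a^*_{2n-1})^2+2\sum_n\frac1n\le6.
\]
Let $y$ be the final vector of this schedule. Grouping the ranks $2n-1,\dots,4n-2$, and then using that at least half of each block is accepted, we find
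\[
\langle a,u\rangle\le\sum_{j\le k}a_j^*u_j^*\le2\sum_nnt_nu^*_{2n-1}\le4\langle c(\pi),y\rangle.
\]
By (\ref{eq:dominate}), (\ref{eq:final}) and the Cauchy--Schwarz inequality,
\[
\langle a,u\rangle\le4(7p+6)\eta B+4\Big(6\sum_{n\le k}nU_n^2\Big)^{1/2}.
\]
By (\ref{eq:log}) and $\log(1/\eps)\le pQ$, we have $U_n^2\le C^p(\sqrt{N/n}+(Q/n)^p)$. As $p\ge2$, summing over powers of two gives $\sum_{n\le k}nU_n^2\le C^p(\sqrt{kN}+Q^p)$. Finally, $Q^p\le\eta^2sQ^p$, and the proposition follows.
\end{proof}

\subsection{Theorem~\ref{thm:order} and Theorem~\ref{thm:grad}, {\bf R2}}

By {\bf R1}, it suffices to bound $\delta_s$ from above and $\tilde\delta_s$ from below.

\medskip\noindent\emph{Upper bound.} Apply Lemma~\ref{lem:bulk} with $V=I$ and $\theta=1/4$, and then Corollary~\ref{cor:A}, each with failure probability $\eps/2$. Both $D$ and $k$ are at most $Cpsq_\eps$. Moreover, $Q\le2q_\eps+p^{-1}\log\max\{N/s,1\}$, so (\ref{eq:log}) gives $sQ^p\le C^p(sq_\eps^p+\sqrt{sN})$. This proves (\ref{eq:tail}).

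For $\eps=e^{-t}$, we have $q_\eps\le q(1+t/p)$ and $(1+t/p)^p\le2^pe^{t/2}$. Integrating the tail gives the upper bound in (\ref{eq:mean}).

\medskip\noindent\emph{Lower bound, first term.} Let $Y=(\sum_i\psi_\alpha(\xi^{(i)}))_{\alpha\ne0}$. The constant polynomial has zero gradient, so $\tilde M_{\alpha0}=(1+|\alpha|)^{-1/2}Y_\alpha/N$. Using principal submatrices that contain the index $0$, we obtain
\begin{equation}
\label{eq:column}
\tilde\delta_s\ge\frac{\|Y\|_{(s-1)}}{N\sqrt{p+1}}.
\end{equation}
By (F1), $\E|Y_\alpha|\ge3^{-p}\sqrt N$, and therefore
\begin{equation}
\label{eq:weak}
\E\,\tilde\delta_s\ge C^{-p}\sqrt{s/N}.
\end{equation}
We now gain a factor $\sqrt q$ when $N\ge q\ge10$.

Let $J=400\cdot9^p\le e^{9p}$. Consider $Jm$ orthonormal, centered Gaussian polynomials $Z_\alpha$ of degree at most $p$. Let $\tau$ be their $m$th largest value, $\bar Z$ their average, and $R^2$ the average of their squares. Applying the Cauchy--Schwarz inequality to the $m$ largest values gives
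\[
\frac1{Jm}\sum_\alpha(Z_\alpha)_+\le\tau_++\frac R{\sqrt J},\qquad\bar Z\le\Big(1-\frac1J\Big)\tau+\frac R{\sqrt J}.
\]
Here $\E R\le1$, $\E|\bar Z|\le J^{-1/2}$ and $\E(Z_\alpha)_+\ge3^{-p}/2$. The first inequality gives $\E\tau_+\ge3^{-p}/2-J^{-1/2}$, and the second gives $\E\tau_-\le4J^{-1/2}$. Thus
\begin{equation}
\label{eq:quantile}
\E\tau\ge3^{-p}/4.
\end{equation}

Put $b=\lfloor(q-1)/9\rfloor\ge q/19$. Since $J^b\le P/s$, we can fix a set $S_0$ of $(s-1)J^b$ non-zero multi-indices. Partition the samples into $b$ groups of sizes $n_j\ge N/(2b)$. Given $S_{j-1}$, form the sums $n_j^{-1/2}\sum_i\psi_\alpha(\xi^{(i)})$ over the $j$th group, for $\alpha\in S_{j-1}$. Let $S_j$ index the largest $|S_{j-1}|/J$ of these sums, and let $\tau_j$ be the smallest sum retained.

Conditionally on the earlier groups, (\ref{eq:quantile}) applies to $\tau_j$. Each of the $s-1$ indices in $S_b$ satisfies $Y_\alpha\ge\sum_j\sqrt{n_j}\,\tau_j$. Hence
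\[
\E\|Y\|_{(s-1)}\ge\tfrac14\,3^{-p}\sqrt{(s-1)Nb/2}.
\]
By (\ref{eq:column}), and by (\ref{eq:weak}) when $q<10$, we conclude that $\E\,\tilde\delta_s\ge C^{-p}\sqrt{sq/N}$ whenever $N\ge q$.

\medskip\noindent\emph{Lower bound, second term.} Let $X_i$ be the block of rows of $\tilde\Psi$ that belongs to $\xi^{(i)}$. Let $c^{(i)}\in\Sigma_s$ be the normalized restriction of $W\psi(\xi^{(i)})$ to its $s$ largest absolute entries. Then
\begin{equation}
\label{eq:onerow}
N\tilde\delta_s\ge\frac{\|\psi(\xi^{(i)})\|_{(s)}^2}{p+1}-1+\sum_{i'\ne i}\big(\|X_{i'}c^{(i)}\|_2^2-1\big),
\end{equation}
and the last sum has mean zero.

We claim that $\E\|\psi(\Xi)\|_{(s)}^2\ge C^{-p}sq^p$. The left side is at least $s$, so we may assume $q\ge10$. Let $m=\lceil ps^{1/p}\rceil$, so that $\binom mp\ge s$. Since $e^{q-1}=(P/s)^{1/p}\le2e(d/m+1)$, we have $\lfloor d/m\rfloor\ge e^{q/2}$. Form $m$ disjoint groups of $\lfloor d/m\rfloor$ variables, and select the coordinate of largest modulus in each. The selected squares are independent, and each has mean at least $q/C$. The products over $s$ fixed $p$-element sets of groups are values of distinct basis functions. This proves the claim.

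Consequently, $\E\,\tilde\delta_s+1/N\ge C^{-p}sq^p/N$. By (\ref{eq:weak}), $1/N\le C^p\,\E\,\tilde\delta_s$, so $\E\,\tilde\delta_s\ge C^{-p}sq^p/N$ for every $N$. When $N<q$, this also covers the first term, because then $\sqrt{sq/N}\le sq^p/N$. $\blacksquare$

\subsection{Theorem~\ref{thm:sharp} and Theorem~\ref{thm:grad}, {\bf R3}}

Write $\ell=2\log d$, $K=K_p(\sigma)$ and $H_r=H_r(\sigma)$. Implied constants may now depend on $p$ and on the other fixed parameters. ``With high probability'' (w.h.p.) means with probability tending to one.

Let $k\le N$ be any deterministic sequence of positive integers with $k=O(s\ell)$. By (\ref{eq:regime}),
\[
N=d^{\sigma+o(1)},\qquad\sqrt{kN}=o(s\ell^p).
\]
We apply the earlier results with $\eps=1/d$. Then $Q\to\infty$ and $Q\le\ell$ for large $d$, and this remains true for any sparsity comparable to $s$. Steps 1 to 4 prove that w.h.p.
\begin{equation}
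\label{eq:Asharp}
A_{k,s}^2\le(K+o(1))\,s\ell^p.
\end{equation}

\medskip\noindent\emph{Step 1: Large coordinates.} For fixed $t\ge0$, a chi-square variable with a fixed number of degrees of freedom exceeds $t\ell$ with probability $d^{-t+o(1)}$. By a union bound, w.h.p.
\[
\sum_{j\in J}(\xi_j^{(i)})^2\le(|J|+\sigma+o(1))\,\ell\qquad\text{for all $i$ and all $J$ with $|J|\le p$}.
\]
In particular, all coordinates are $O(\sqrt\ell)$. Apply this inequality to the set of $j$ with $\beta_j>0$ and $(\xi_j^{(i)})^2>\ell$. The leading term of $\psi_\beta(x)$ is $x^\beta/\sqrt{\beta!}$, and $H_r$ is continuous in $\sigma$. Thus, w.h.p.,
\begin{equation}
\label{eq:hub}
\psi_\beta(\xi^{(i)})^2\le(H_r+o(1))\,\ell^r\qquad\text{for all $i$ and all $|\beta|=r\le p$}.
\end{equation}

Next, fix $r\ge2$ and let $1\le n\le N$. The function
\[
F(g)=\max_{|I|=n}\Big(\sum_{i\in I}(|g_i|+\sqrt p)^r\Big)^{1/r}
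\]
is $1$-Lipschitz on $\R^N$. By the Cauchy--Schwarz and Jensen inequalities, its Gaussian mean is $O((nN)^{1/(2r)})$. By (F2), w.h.p. it exceeds this mean by at most $(1+o(1))\sqrt\ell$ at each of the $d$ vectors $(\xi_j^{(i)})_{i\le N}$. Also, (F4) gives $|\psi_\alpha(x)|\le\prod_j(|x_j|+\sqrt p)^{\alpha_j}$. H\"older's inequality, with $(r,n)=(4p-4,N)$ and with $(r,n)=(2p,k)$, now shows that w.h.p.
\begin{align}
\max_{|\beta|=p-1}\sum_{i=1}^N\psi_\beta(\xi^{(i)})^4&=O(N+\ell^{2p-2}),\label{eq:fourth}\\
A_{k,1}^{1/p}&\le(1+o(1))\sqrt\ell+O\big((kN)^{1/(4p)}\big).\label{eq:onecol}
\end{align}
If $s$ is bounded, then $K=1$, and (\ref{eq:Asharp}) follows from (\ref{eq:onecol}) and $A_{k,s}^2\le sA_{k,1}^2$. By passing to subsequences, we may assume in Steps 2 to 4 that $s\to\infty$.

Fix $0<\kappa<1/4$. Call $\alpha$ \emph{large for $a$} if $|(\Psi^Ta)_\alpha|>(\sqrt K+\kappa)\ell^{p/2}$.

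\medskip\noindent\emph{Step 2: A bounded number of samples.} Fix $k_0$. We show that w.h.p., uniformly over $k_0$-sparse $a$ with $\|a\|_2\le1$, only $o(s)$ indices are large for $a$.

Let $I\neq\emptyset$ be the support of $a$, and put $x_j=\ell^{-1}\sum_{i\in I}(\xi_j^{(i)})^2$. By (\ref{eq:hub}), indices of order below $p$ are not large. Let $|\alpha|=p$, and suppose that $\alpha=\beta+\gamma$ with disjoint supports and $r=|\beta|<p$. We have $\sum_{i\in I}(\xi^{(i)})^{2\gamma}\le\ell^{p-r}x^\gamma$. So Step 1 and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:few}
|(\Psi^Ta)_\alpha|\le\big(\sqrt{H_r\,x^\gamma}+o(1)\big)\ell^{p/2}.
\end{equation}
If $\sigma=0$, there are $d^{o(1)}$ sets $I$, so w.h.p. $x_j\le1+o(1)$ for all $I$ and $j$. Taking $\beta=0$ shows that no index is large.

Let $\sigma>0$, and fix $\theta>0$ with $\sigma':=\sigma-(p+1)\theta>0$. For fixed $I$ and $t\in[0,1]$, the number of $j$ with $x_j\ge t$ is binomial with mean $d^{1-t+o(1)}$. For large $d$, it exceeds $d^{1-t+\theta/2}$ with probability at most $\exp(-d^{\theta/2})$. Take a union bound over $I$ and over the multiples $t$ of $\theta/2$. Then w.h.p., for all $I$ and $j$, the rank $n_j$ of $x_j$ in decreasing order satisfies
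\[
n_j\le d^{(1-x_j)_++\theta}.
\]
At most $d^{\sigma-\theta}(1+\log d)^{p-1}=o(s)$ indices of order $p$ have $\prod_jn_j^{\alpha_j}\le d^{\sigma-\theta}$. Every other index of order $p$ satisfies $\sum_j\alpha_j(1-x_j)_+\ge\sigma'$. For such an index, let $\gamma$ be the restriction of $\alpha$ to $\{j:x_j<1\}$. Then $\gamma\ne0$, and the inequality of arithmetic and geometric means gives
\[
x^\gamma\le\Big(1-\frac{\sigma'}{p-r}\Big)_+^{p-r}.
\]
If $\theta$ is small enough in terms of $\kappa$, then (\ref{eq:few}) and (\ref{eq:K}) show that $\alpha$ is not large.

\medskip\noindent\emph{Step 3: A single star.} Fix $\rho>0$. We show that w.h.p., for every $a\in\Sigma_k$, each star contains at most $\rho s$ indices that are large for $a$.

Let $|\beta|=p-1$ and $m=\lceil\rho s/2\rceil$. All but at most $p$ elements of the star of $\beta$ have the form $\beta+e_j$ with $\beta_j=0$. It suffices to show that fewer than $m$ of these are large, so we may assume that there are at least $m$ such $j$. Let $\Gamma=(\xi_j^{(i)})_{i\le N,\ \beta_j=0}$ and $\Delta=\mathrm{diag}(\psi_\beta(\xi^{(i)}))$. The entries in question form the vector $\Gamma^T\Delta a$, and $\Gamma$ is a standard Gaussian matrix independent of $\Delta$. Put
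\[
R:=\|\Delta\|,\qquad Z_\beta:=\sup_{a\in\Sigma_k,\ v\in\Sigma_m}\langle\Delta a,\Gamma v\rangle.
\]
We use the comparison argument of Chevet and Gordon. For unit vectors $v,v'$ and vectors $w,w'$ of norm at most $R$,
\begin{align*}
\|wv^T-w'v'^T\|_F^2&=\|w-w'\|_2^2+\langle w,w'\rangle\|v-v'\|_2^2\\
&\le\|w-w'\|_2^2+R^2\|v-v'\|_2^2.
\end{align*}
The Sudakov--Fernique inequality~\cite{LT}, applied conditionally on $\Delta$ with standard Gaussian vectors $g$ and $g'$, therefore gives
\begin{align*}
\E(Z_\beta\mid\Delta)&\le R\,\E\|g'\|_{(m)}+\E_g\|\Delta g\|_{(k)}\\
&\le R\Big(\sqrt m+\sqrt{2m\log(ed/m)}\Big)+\Big(3k\sum_i\psi_\beta(\xi^{(i)})^4\Big)^{1/4}.
\end{align*}
The variable $Z_\beta$ is $R$-Lipschitz in $\Gamma$. By (F2), it exceeds its conditional mean by $R\sqrt{p\ell}$ with probability at most $d^{-p}$, and there are at most $d^{p-1}$ stars. Now use (\ref{eq:hub}), (\ref{eq:fourth}) and $m\to\infty$. W.h.p., for all $\beta$,
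\[
Z_\beta^2\le\big(H_{p-1}(1-\sigma)_++o(1)\big)m\ell^p\le(K+o(1))\,m\ell^p.
\]
This excludes $m$ large entries of $\Gamma^T\Delta a$.

\medskip\noindent\emph{Step 4: Proof of (\ref{eq:Asharp}).} Let $s_1=\lceil\kappa s\rceil$. Fix $\eta\in(0,1)$ with $C^p\eta\le\kappa/2$, where $C$ is the constant of Proposition~\ref{prop:main}. We apply that proposition with sparsity $s_1$, Step 2 with $k_0=\lceil\eta^{-6}\rceil$, and Step 3 with $\rho=\eta^4\kappa$.

Suppose that, for some $a\in\Sigma_k$, at least $2s_1$ entries of $\Psi^Ta$ exceed $(\sqrt K+2\kappa)\ell^{p/2}$ in modulus. Write $a=a'+a''$, where $a'$ retains the entries of modulus above $\eta^3$. Then $a'$ is $k_0$-sparse. By Step 2, we can choose a set $S$ of $s_1$ of these indices, none of which is large for $a'$. Thus $|(\Psi^Ta'')_\alpha|>\kappa\ell^{p/2}$ for $\alpha\in S$.

By Step 3, each star contains at most $\eta^4s_1$ elements of $S$. So the uniform distribution $\pi$ on $\{(\alpha,\mathrm{sign}(\Psi^Ta'')_\alpha):\alpha\in S\}$ belongs to $\cK_\eta$. Proposition~\ref{prop:main} then gives
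\[
\kappa\sqrt{s_1\ell^p}\le\langle a'',\Psi c(\pi)\rangle\le(\kappa/2+o(1))\sqrt{s_1\ell^p},
\]
which is impossible for large $d$.

Therefore, w.h.p., no such $a$ exists. By Corollary~\ref{cor:A}, w.h.p.
\[
A_{k,s}^2\le A_{k,2s_1}^2+(\sqrt K+2\kappa)^2s\ell^p\le\big(C^p\kappa+(\sqrt K+2\kappa)^2+o(1)\big)s\ell^p.
\]
Since $\kappa$ is arbitrarily small, (\ref{eq:Asharp}) follows.

\medskip\noindent\emph{Step 5: Upper bounds on the RICs.} For fixed $\theta$, the numbers $D$ and $k$ in Lemma~\ref{lem:bulk} are $O(s\ell)$. Taking $V=I$, using (\ref{eq:Asharp}), and letting $\theta$ be arbitrarily small, we obtain $N\delta_s\le(K+o(1))s\ell^p$ w.h.p.

For the basis of order $p-1$, we still have $Q=O(\ell)$. Corollary~\ref{cor:A} and Lemma~\ref{lem:bulk} show that $(A_{k,s}^{(p-1)})^2$ and $N\delta_s^{(p-1)}$ are $o(s\ell^p)$ w.h.p. Separating the coefficients of order $p$ from the others gives
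\[
\sup_{c\in\Sigma_s}\|\Psi Wc\|_{(k)}\le\frac{A_{k,s}}{\sqrt{p+1}}+A_{k,s}^{(p-1)}.
\]
Lemma~\ref{lem:bulk} with $V=W$, together with (\ref{eq:split}), now yields $N\tilde\delta_s\le(K/(p+1)+o(1))s\ell^p$ w.h.p.

\medskip\noindent\emph{Step 6: Lower bounds on the RICs.} Let $r$ attain the maximum in (\ref{eq:K}), so that $\sigma<p-r$. Let $(n_j,t_j)_{j\le m}$ attain the maximum in (\ref{eq:H}), with $m=0$ if $r=0$. Split the variables into $m+1$ groups of nearly equal size, and fix a small $\kappa>0$. Consider the following independent events for one sample.
\begin{itemize}
\item For each $j\le m$, group $j$ contains a coordinate whose square is at least $(1+t_j-\kappa)\ell$. For a given $j$, this has probability $d^{-(t_j-\kappa)_++o(1)}$, and it holds w.h.p. if $t_j=0$.
\item The last group contains at least $ps^{1/(p-r)}$ coordinates whose squares are at least $(1-\frac\sigma{p-r}-\kappa)\ell$. This holds w.h.p., because the number of such coordinates is binomial with mean $d^{\sigma/(p-r)+\kappa+o(1)}$.
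\end{itemize}
If $\sigma=0$, the first sample has all these properties w.h.p. If $0<\kappa<\sigma$, each sample has them with probability at least $d^{\kappa-\sigma+o(1)}$, so w.h.p. one of the $N$ samples does.

For such a sample, take degree $n_j$ in the selected variable of group $j$, and degree one in any $p-r$ of the selected variables of the last group. This gives at least $s$ basis functions, each with squared value at least $(K-O(\kappa)-o(1))\ell^p$. Hence, w.h.p.,
\begin{equation}
\label{eq:maxrow}
\max_i\|\psi(\xi^{(i)})\|_{(s)}^2\ge(K-o(1))\,s\ell^p.
\end{equation}

Given $\xi^{(i)}$, the variables $\|X_{i'}c^{(i)}\|_2^2$ in (\ref{eq:onerow}) are independent and non-negative, with mean one. By (F1) and Minkowski's inequality, their second moments are at most $9^p$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, shows that the sum in (\ref{eq:onerow}) is below $-t$ with probability at most $\exp(-t^2/(2\cdot9^pN))$.

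Take $t=3^p\sqrt{pN\ell}=o(s\ell^p)$. This probability is then $d^{-p}=o(1/N)$, so w.h.p. the sum is at least $-t$ for every $i$. By (\ref{eq:onerow}) and (\ref{eq:maxrow}), $N\tilde\delta_s\ge(K/(p+1)-o(1))s\ell^p$ w.h.p. For $\Psi$, inequality (\ref{eq:onerow}) holds with $W$ replaced by $I$ and without the divisor $p+1$. The same argument gives $N\delta_s\ge(K-o(1))s\ell^p$ w.h.p. $\blacksquare$

\section{Conclusion}

For Hermite polynomial chaos of a fixed order $p\ge2$ under Gaussian sampling, we determined the order of the expected RIC for every dimension, every sample size and every sparsity $s\ge2$. A small RIC requires, and is attained with, a number of samples of order $s\log^p(eP/s)$. In high dimension the transition is sharp, its location is explicit, and the gradient enhancement of~\cite{PHD} lowers it by the factor $p+1$. The best exponential dependence on $p$, and the leading constant when $s=P^{1-o(1)}$, are not settled here.

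\begin{thebibliography}{99}

\bibitem{GS} R. Ghanem, P. Spanos, \emph{Stochastic Finite Elements: A Spectral Approach}, Springer, 1991.

\bibitem{DO} A. Doostan, H. Owhadi, A non-adapted sparse approximation of PDEs with stochastic inputs, J. Comput. Phys. 230 (2011) 3015--3034.

\bibitem{HD} J. Hampton, A. Doostan, Compressive sampling of polynomial chaos expansions: Convergence analysis and sampling strategies, J. Comput. Phys. 280 (2015) 363--386.

\bibitem{JES} J. D. Jakeman, M. S. Eldred, K. Sargsyan, Enhancing $\ell_1$-minimization estimates of polynomial chaos expansions using basis selection, J. Comput. Phys. 289 (2015) 18--34.

\bibitem{PHD} J. Peng, J. Hampton, A. Doostan, On polynomial chaos expansion via gradient-enhanced $\ell_1$-minimization, J. Comput. Phys. 310 (2016) 440--458. Theorem numbers refer to arXiv:1506.00343.

\bibitem{GNZ} L. Guo, A. Narayan, T. Zhou, A gradient enhanced $\ell_1$-minimization for sparse approximation of polynomial chaos expansions, arXiv:1802.08837.

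\bibitem{XZ} Z. Xu, T. Zhou, A gradient-enhanced $\ell_1$ approach for the recovery of sparse trigonometric polynomials, Commun. Comput. Phys. 24 (2018) 286--308.

\bibitem{AS} B. Adcock, Y. Sui, Compressive Hermite interpolation: sparse, high-dimensional approximation from gradient-augmented measurements, arXiv:1712.06645.

\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut, Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs, arXiv:2005.06994.

\bibitem{BIK1} W. Burstein, A. Iosevich, B. Krause, Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568.

\bibitem{BLLMR} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek, S. Rao, An improved lower bound for sparse reconstruction from subsampled Hadamard matrices, Proc. IEEE FOCS, 2019.

\bibitem{KG} V. Kekatos, G. B. Giannakis, Sparse Volterra and polynomial regression models: Recoverability and estimation, arXiv:1103.0769.

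\bibitem{KC} A. K. Kuchibhotla, A. Chakrabortty, Moving beyond sub-Gaussianity in high-dimensional statistics: Applications in covariance estimation and linear regression, arXiv:1804.02605.

\bibitem{CJL} T. T. Cai, T. Jiang, X. Li, Asymptotic analysis for extreme eigenvalues of principal minors of random matrices, arXiv:1905.08757.

\bibitem{DJPY} Z. Dong, T. Jiang, T. Pham, J. Yao, Extreme principal minors of Wishart and deformed GOE matrices, arXiv:2608.13154.

\bibitem{Bou} J. Bourgain, Random points in isotropic convex sets, in: \emph{Convex Geometric Analysis}, MSRI Publ. 34, 1999, pp. 53--58.

\bibitem{ALPT} R. Adamczak, A. E. Litvak, A. Pajor, N. Tomczak-Jaegermann, Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles, J. Amer. Math. Soc. 23 (2010) 535--561.

\bibitem{ALLPT} R. Adamczak, R. Lata{\l}a, A. E. Litvak, A. Pajor, N. Tomczak-Jaegermann, Tail estimates for norms of sums of log-concave random vectors, arXiv:1107.4070.

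\bibitem{SS} S. Shalev-Shwartz, Online learning and online convex optimization, Found. Trends Mach. Learn. 4 (2012) 107--194.

\bibitem{BIK2} W. Burstein, A. Iosevich, B. Krause, A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems, arXiv:2610.39025.

\bibitem{FR} S. Foucart, H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{LM} G. Lecu\'e, S. Mendelson, Sparse recovery under weak moment assumptions, J. Eur. Math. Soc. 19 (2017) 881--904.

\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{LT} M. Ledoux, M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{BV} F. Bolley, C. Villani, Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities, Ann. Fac. Sci. Toulouse Math. 14 (2005) 331--352.

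\end{thebibliography}
\end{document}
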